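# A Critical Exponent for Spectral Clustering with Neighbor-Degree Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Degree-corrected spectral clustering adds a constant to every degree before normalizing the adjacency matrix. Liu, Li and Zhong proposed adding instead the minimum, maximum, mean or midrange of the neighboring degrees. On the political blogs network, only the minimum worked. This paper asks which averages of the neighboring degrees can regularize a sparse graph. In the degree-corrected blockmodel with large but sublogarithmic degrees, each such correction has a sharp signal threshold, determined by an extremal problem on trees. Above it, almost all nodes are clustered correctly. Below it, the leading eigenvectors are almost orthogonal to the community labels. For $\delta$ times the power mean of order $p$, the threshold can be exceeded in some model if and only if $p<\delta/(1+\delta)$. Hence no multiplier rescues the mean or the maximum. For the minimum, we solve the extremal problem exactly, and its value at $\delta=1$ is $2/3$.

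**Keywords:** spectral clustering; degree-corrected Laplacian; power mean; spectral radius; trees; sharp threshold

## 1. Introduction

Community detection asks for a division of a network into groups that are denser inside than between each other. Spectral clustering embeds the nodes by the leading eigenvectors of a normalized adjacency matrix and then applies $k$-means. On sparse networks, the outcome depends heavily on the normalization.

Let $G=(V,E)$ be a simple graph with adjacency matrix $W$, degrees $d_v$ and degree matrix $D$. Given a nonnegative diagonal matrix $\Pi=\mathrm{diag}(\pi_v)$, the degree-corrected Laplacian is
$$L(G)=(D+\Pi)^{-1/2}W(D+\Pi)^{-1/2}.$$

Ng et al. [1] used $\Pi=0$. Chaudhuri et al. [2] and Qin and Rohe [3] introduced a constant correction $\Pi=\tau I$, which gives regularized spectral clustering (RSC). Le et al. [4] proved that a closely related constant regularization makes the Laplacian concentrate, with error $O(d^{-1/2})$ at expected degree $d$. Zhang and Rohe [5] traced the failure of $\Pi=0$ to small trees dangling from the graph. Dall'Amico et al. [6] related constant corrections to the Bethe Hessian, which is now known to detect communities down to the Kesten–Stigum threshold [7,8].

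In 2022, Liu et al. [9, Section 6] let the correction vary with the node. They took $\pi_v$ to be the minimum, maximum, mean or midrange of the degrees of the neighbors of $v$, and named the methods RSC-min, RSC-max, RSC-mean and RSC-mid. On the political blogs network, with 1222 nodes, these made 60, 521, 586 and 586 errors, respectively. The difference was left unexplained. Recently, Li et al. [10] proposed corrections obtained by repeated local averaging and gave model-free upper bounds on the clustering error. To our knowledge, no earlier result determines when any of the four methods succeeds or fails.

This paper asks: *which averages of the neighboring degrees can regularize a sparse graph?* We consider $\delta$ times the power mean of order $p\in[-\infty,\infty]$, and also the midrange, in a blockmodel with signal strength $\theta\in(0,1)$. The answer has three parts.

- For large sublogarithmic degrees, there is a sharp threshold $\theta_c=\rho/\beta$. Here $\rho$ is the supremum of $\|L(T)\|$ over infinite trees, and $\beta$ is an explicit integral of the degree weights (Theorem 2).
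- Some model has $\theta_c<1$ if and only if $p<\delta/(1+\delta)$, which is $p<1/2$ for the scaling in [9]. For all other $p$, the leading eigenvectors are uncorrelated with the labels at every constant degree for which a giant component exists (Theorems 3 and 4).
- RSC-min has $\rho=2/3$ (Theorem 5). For truncated power-law weights with a large cutoff, it is the only one of the four methods that can have $\theta_c<1$.

Section 2 contains the definitions and the known tools. Section 3 establishes the threshold. Section 4 finds the critical exponent and evaluates the four methods. Sections 5 and 6 give the conclusions and the limits of the results.

## 2. Preliminary

Let $\mu$ be a probability measure with compact support in $(0,\infty)$. Its power mean is $m_p(\mu)=(\int t^p\,d\mu)^{1/p}$. As usual, $m_0$ is the geometric mean, and $m_{-\infty}$ and $m_\infty$ are the endpoints of the support. The function $p\mapsto m_p$ is nondecreasing. Put $m_{\rm mid}=(m_{-\infty}+m_\infty)/2$.

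A *rule* consists of one of these means $m$ and a multiplier $\delta>0$. It sets
$$\pi_v=\delta\,m(\mu_v),\qquad \Delta_v=d_v+\pi_v,\qquad \Delta=\mathrm{diag}(\Delta_v),$$
where $\mu_v$ is the empirical distribution of the degrees of the neighbors of $v$. Isolated nodes have zero rows in $L(G)$. The methods of [9] have $\delta=1$ and $m=m_{-\infty},m_\infty,m_1,m_{\rm mid}$.

All graphs are locally finite, and $\|\cdot\|$ is the Euclidean or operator norm. The norm of a nonnegative matrix is monotone in its entries, so $\|L(G)\|\le1$. The symbol $\preceq$ compares quadratic forms on finitely supported vectors. Thus $\|L(G)\|\le\lambda$ if and only if $W\preceq\lambda\Delta$.

The *tree constant* of a rule is
$$\rho=\sup\{\|L(T)\|:\ T\text{ is an infinite tree}\}.$$
The two-sided infinite path gives $\rho\ge1/(1+\delta)$.

We use two classical devices. First, for any positive vector $x$ and any finitely supported $f$,
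$$\sum_v\frac{(Wx)_v}{x_v}f_v^2-f^TWf=\sum_{uv\in E}x_ux_v\Big(\frac{f_u}{x_u}-\frac{f_v}{x_v}\Big)^2\ge0.\tag{1}$$
Taking $x$ to be a power of the degrees is a known way to bound spectral radii; see [11].

Second, orient an infinite tree toward the end of a ray. Then each node has one parent and $d_v-1$ children, and no parent is a leaf. For positive numbers $h_v$, summing $2f_uf_v\le h_uf_u^2+f_v^2/h_u$ over all nodes $v$ and their children $u$ gives
$$W\preceq\mathrm{diag}\Big(h_v+\sum_{u\text{ child of }v}\frac1{h_u}\Big).\tag{2}$$
This is an inequality form of Gaussian elimination on trees [12].

**The model.** Fix $k\ge2$, $\theta\in(0,1)$, and a law $\nu$ of mean one with compact support in $(0,\infty)$. Each of $n$ nodes independently receives a uniform label $\sigma_v\in\{1,\dots,k\}$ and an independent weight $\varphi_v\sim\nu$. Given these, edges appear independently with probabilities
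$$P_{uv}=\frac dn\,\varphi_u\varphi_v\big(1-\theta+k\theta\,1\{\sigma_u=\sigma_v\}\big).$$
Throughout, either $d$ is a constant with $d\int t^2d\nu>1$, or $d\to\infty$ with $d=o(\log n)$. The phrase "$d$ sufficiently large" includes the second case. We write whp for "with probability tending to one as $n\to\infty$". The letters $c,C$ denote positive constants that may change between occurrences.

Let $G_1$ be the largest component, and let $L$ be $L(G_1)$ padded with zeros to order $n$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $f_1,f_2,\dots$.

**Algorithm 1** RSC with a neighbor-degree correction

```
Input: G, k, a rule (m, δ).
1. Form L on the largest component of G.
2. Form F = [f_1, ..., f_k] and scale its rows in that component to unit length.
3. Apply a k-means algorithm with a fixed approximation ratio to these rows.
Output: their labels, and arbitrary labels for the remaining nodes.
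```

Let $S_a=\{v:\sigma_v=a\}$ and $z_a=\mathbf 1_{S_a}-\mathbf 1/k$. The correlation of the first $r$ eigenvectors with the labels is measured by
$$\mathrm{ov}(r)=\frac1n\sum_{i\le r}\sum_{a=1}^k\langle f_i,z_a\rangle^2 .$$

Let $\nu^*(dt)=t\,\nu(dt)$, and define
$$\tau=\delta\,m(\nu^*),\qquad \beta=\int\frac{t}{t+\tau}\,\nu^*(dt).\tag{3}$$
Let $\bar g_a$ be the unit vector proportional to $\varphi_v/\sqrt{\varphi_v+\tau}$ on $S_a$ and zero elsewhere. Put $\bar G=[\bar g_1,\dots,\bar g_k]$ and
$$\bar L=\beta\,\bar G\Big(\theta I+\frac{1-\theta}{k}\mathbf 1\mathbf 1^T\Big)\bar G^T .$$
The nonzero eigenvalues of $\bar L$ are $\beta$, once, and $\beta\theta$, with multiplicity $k-1$. By the law of large numbers, the nonzero entries of $\bar G$ lie between $c/\sqrt n$ and $C/\sqrt n$ whp. For the same reason, with $\bar\Delta=d\,\mathrm{diag}(\varphi_v+\tau)$,
$$\|\bar\Delta^{-1/2}P\bar\Delta^{-1/2}-\bar L\|\to0\quad\text{in probability}.\tag{4}$$

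**Lemma 1** ([4, Theorem 2.1]). *Consider a graph on $n$ nodes with independent edges of probabilities $P_{uv}$, and let $d_0=\max nP_{uv}$. With probability at least $1-1/n$, the following holds. Delete the edges meeting any set of at most $10n/d_0$ nodes. If the resulting graph has adjacency matrix $W'$ and maximum degree $d'$, then $\|W'-\mathbb EW\|\le C(\sqrt{d_0}+\sqrt{d'})$, where $C$ is absolute.*

The next facts are standard for inhomogeneous random graphs; see [13] and [14, Chapter 3].

**Lemma 2.** *(i) Whp, $G_1$ has at least $cn$ nodes and every other component has $o(n)$ nodes. For each $\varepsilon>0$ and $d$ sufficiently large, $|G_1|\ge(1-\varepsilon)n$ whp.*

*(ii) For constant $d$ and any fixed radius, the labeled and weighted balls around two given nodes converge in total variation to those of two independent copies of the following tree $\mathcal T$. The root $o$ has a uniform label and a weight of law $\nu$. A node of weight $t$ has $\mathrm{Poisson}(d\cdot t)$ children, with independent weights of law $\nu^*$. Independently, each child copies its parent's label with probability $\theta$ and otherwise takes a uniform label.*

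## 3. Analysis of Neighbor-Degree Corrections

We separate the graph into typical and exceptional nodes, as Coja-Oghlan [15] did for the uncorrected Laplacian. Here the exceptional part must be kept, and we need its exact norm. The first lemma bounds that norm by $\rho$. Edge orientations were used to bound spectral radii by Hayes [16].

**Lemma 3.** *Let $G$ be a finite connected graph with a cycle, and let $\ell$ be a positive integer. Suppose that every subset $S'$ of $S\subseteq V$ spans at most $(1+1/\ell)|S'|$ edges. Then the principal submatrix $L_S$ of $L(G)$ satisfies $\|L_S\|\le(1+1/\ell)\rho$.*

**Proof.** Take $\ell$ copies of each edge inside $S$. By Hall's theorem, each copy can be assigned to one of its endpoints so that no node receives more than $\ell+1$ copies. The assignment is a bipartite multigraph between edges and nodes, of maximum degree at most $\ell+1$. By König's theorem, it splits into $\ell+1$ matchings.

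Let $H_i$ consist of the edges of $G$ covered by the $i$-th matching. Each edge inside $S$ lies in exactly $\ell$ of the $H_i$. Every component of $H_i$ has no more edges than nodes, so it has at most one cycle. Let $L_H$ keep only the entries of $L(G)$ on the edges of $H$. Then $\ell L_S=\sum_iL_{H_i}$. It therefore suffices to prove $\|L_H\|\le\rho$ for a connected subgraph $H$ with at most one cycle.

The universal cover $T$ of $G$ is an infinite tree. The covering map preserves degrees and is bijective on neighborhoods, so it preserves the entry of $L$ on each edge. If $H$ is a tree, it lifts to a copy in $T$, and the claim follows.

Otherwise, let $uv$ be an edge of the cycle. The preimage of $H-uv$ is a disjoint union of copies of $H-uv$. Starting from one copy, follow the lift of $uv$ at its node $u$ to the next copy, and repeat. These copies are distinct because $T$ has no cycle. Place a nonnegative unit vector $f$ on each of $j$ consecutive copies. Its Rayleigh quotient in $L(T)$ is at least $\frac{j-1}{j}f^TL_Hf$. Letting $j\to\infty$ proves the claim. □

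Fix $\eta>0$ and a positive integer $\ell$. Let $B$ be the set of nodes that are isolated or satisfy
$$|d_v-d\varphi_v|>\eta d\quad\text{or}\quad|\pi_v-d\tau|>\eta d .$$
Let $B^+$ be the set of nodes within distance $\ell$ of $B$.

**Lemma 4.** *There is $c>0$, independent of $d$, such that for $d$ sufficiently large, whp $|B^+|\le e^{-cd}n$ and every $S\subseteq B^+$ spans at most $(1+1/\ell)|S|$ edges.*

**Proof.** Given $\sigma_v$ and $\varphi_v$, the degree $d_v$ is binomial with parameters $n-1$ and $d\varphi_v/n$. Given also $d_v$, the weights of the neighbors are independent with law $\nu^*$.

Fix $\eta'>0$. By Chernoff's bound, $|d_u/(d\varphi_u)-1|\le\eta'$ except with probability $e^{-c_1d}$. This remains true conditionally on $uv\in E$. Hence it holds for $v$ and all its neighbors except with probability $Cde^{-c_1d}$.

The empirical law $\hat\nu$ of $j$ samples from $\nu^*$ satisfies $|m(\hat\nu)-m(\nu^*)|\le\eta'$ except with probability $2e^{-c_2j}$. For finite $p$, this is Hoeffding's inequality. For the other means, it holds because each neighborhood of an endpoint of the support has positive mass. Every mean is monotone and homogeneous, so a small $\eta'$ gives $\mathbb P(v\in B)\le e^{-c_3d}$.

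By comparison with a binomial branching process, the size of a ball of radius $\ell$ has second moment $O(d^{2\ell})$. With $c=c_3/5$, the Cauchy–Schwarz inequality gives
$$\mathbb E|B^+|\le Cd^\ell e^{-c_3d/2}n\le e^{-2cd}n .$$
If $d\to\infty$, the first claim follows from Markov's inequality. If $d$ is constant, it follows from Lemma 2(ii) and Chebyshev's inequality, since membership in $B^+$ depends on a ball of radius $\ell+2$.

All edge probabilities are at most $Cd/n$. For $s\le e^{-cd}n$ and large $d$, the expected number of $s$-sets spanning more than $(1+1/\ell)s$ edges is therefore at most
$$\Big(\frac{en}{s}\Big)^s\Big(\frac{Cds}{n}\Big)^{(1+1/\ell)s}\le\Big(\frac sn\Big)^{s/(2\ell)} .$$
The right side is at most $2^{-s}$ and tends to zero for each fixed $s$. Its sum over $s$ thus tends to zero. □

**Theorem 1** (Structure Theorem). *For each $\varepsilon>0$ and $d$ sufficiently large, whp*
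$$L=\bar L+N+R,\qquad\|N\|\le\rho+\varepsilon,\qquad\|R\|\le\varepsilon,$$
*where $N$ is symmetric and has at most $\varepsilon n$ nonzero rows.*

**Proof.** Take $\eta$ small, $\ell$ large, and then $d$ large. The implied constants below do not depend on these choices. By Lemmas 2 and 4, we may assume $|B^+|+n-|G_1|\le\eta^2n$.

We use the IMS localization formula [17]. Let $\omega_v=\frac\pi2\min\{\mathrm{dist}(v,B)/\ell,1\}$, $X=\mathrm{diag}(\cos\omega_v)$ and $Y=\mathrm{diag}(\sin\omega_v)$. Then $X$ vanishes outside $B^+$ and $Y$ vanishes on $B$. The entries of $L-XLX-YLY$ are $L_{uv}(1-\cos(\omega_u-\omega_v))$, which lie in $[0,2\ell^{-2}L_{uv}]$. Hence
$$\|L-XLX-YLY\|\le2\ell^{-2}.\tag{5}$$

Put $N=XLX$. At least $n/2$ nodes of $G_1$ lie outside $B$ and so have degree at least four. Thus $G_1$ contains a cycle. Lemmas 3 and 4, applied to $B^+\cap G_1$, give $\|N\|\le(1+1/\ell)\rho$.

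Next, obtain $W'$ by deleting the edges meeting $B$. Its degrees are $O(d)$, and $|B|\le e^{-cd}n$. Lemma 1, applied conditionally on the labels and weights, gives $\|W'-P\|=O(\sqrt d)$. Let $Z$ be diagonal, with $Z_{vv}=Y_{vv}(\bar\Delta_{vv}/\Delta_v)^{1/2}$ on $G_1\setminus B$ and zero elsewhere. Its entries are bounded, so (4) gives
$$YLY=Z\bar\Delta^{-1/2}W'\bar\Delta^{-1/2}Z=Z\bar LZ+O(d^{-1/2})+o(1)$$
in operator norm. All but $\eta^2n$ diagonal entries of $Z$ are $1+O(\eta)$, and the entries of $\bar G$ are $O(n^{-1/2})$. Hence $\|Z\bar G-\bar G\|=O(\eta)$ and $\|Z\bar LZ-\bar L\|=O(\eta)$. Together with (5), this proves the theorem. □

The value $\rho$ is also approached, by dangling trees of the kind counted in [5].

**Lemma 5.** *For each $\varepsilon>0$, there is $C$, independent of $n$, such that whp $L$ has at least $e^{-Cd}n$ eigenvalues greater than $\rho-\varepsilon$. Here $d$ need not be large.*

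**Proof.** Choose an infinite tree $T$ and a finitely supported unit vector $f$ with $f^TL(T)f>\rho-\varepsilon$. Let $T'$ be a finite subtree containing all nodes within distance two of the support. Let $t=|T'|$, and let $w$ be a node at distance exactly two from the support. The quadratic form of $f$ depends only on degrees within distance one of the support. It is therefore the same in any graph from which $T'$ hangs by a single edge at $w$.

Split $V=V_1\cup V_2$, with $|V_2|=\lfloor\zeta n\rfloor$. For small fixed $\zeta>0$, Lemma 2(i) applies to $G[V_1]$. Whp, that graph has a component $\Gamma$ of linear size, and $\Gamma\subseteq G_1$.

Condition on the labels and weights, so that $cd/n\le P_{uv}\le Cd/n$. Let $Q$ count the components of $G[V_2]$ isomorphic to $T'$. Then
$$\mathbb EQ\ge\binom{|V_2|}{t}\Big(\frac{cd}n\Big)^{t-1}\Big(1-\frac{Cd}n\Big)^{tn}\ge e^{-C'd}n\to\infty .$$
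Distinct components are disjoint, so $\mathbb EQ^2\le\mathbb EQ+(1-Cd/n)^{-t^2}(\mathbb EQ)^2$. Thus $Q\ge\mathbb EQ/2$ whp.

Now expose the edges between $V_1$ and $V_2$. Independently, with probability at least $e^{-C''d}$, each copy of $T'$ receives exactly one such edge, and that edge joins its node $w$ to $\Gamma$. Whp, this happens to at least $e^{-Cd}n$ copies. The corresponding copies of $f$ have disjoint, nonadjacent supports in $G_1$. The Courant–Fischer theorem completes the proof. □

Since $\bar L$ has rank $k$, Theorem 1 and Lemma 5 show that
$$\|L-\bar L\|\to\rho\quad\text{in probability when } d\to\infty,\ d=o(\log n).$$
So the error does not vanish as the degrees grow, and its limit depends only on the rule.

**Theorem 2** (Main result). *Let $\theta_c=\rho/\beta$. Fix $\varepsilon\in(0,1)$ and let $d$ be sufficiently large.*

*(i) If $\theta>\theta_c$, then whp Algorithm 1 misclassifies at most $\varepsilon n$ nodes, up to a permutation of the labels.*

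*(ii) If $\theta<\theta_c$, then whp $\mathrm{ov}(n^{1-\varepsilon})\le\varepsilon$.*

**Proof.** Apply Theorem 1 with a small $\eta$ in place of $\varepsilon$. The implied constants below do not depend on $\eta$ or $d$. Since $N$ has at most $\eta n$ nonzero columns, every vector $y$ with entries $O(n^{-1/2})$ satisfies
$$\|Ly-\bar Ly\|=O(\sqrt\eta).\tag{6}$$

(i) Weyl's inequality gives $\lambda_{k+1}\le\rho+2\eta$. Applying (6) on the range of $\bar G$ gives $\lambda_k\ge\beta\theta-O(\sqrt\eta)>0$, so $f_1,\dots,f_k$ are supported on $G_1$. The range of $\bar G$ has an orthonormal basis of eigenvectors $y$ of $\bar L$ with eigenvalues at least $\beta\theta$. For each of them, (6) yields
$$\|(I-FF^T)y\|\le\frac{O(\sqrt\eta)}{\beta\theta-\rho-2\eta}=O(\sqrt\eta).$$

The rest is the usual rounding argument [18,19]. Write $F^T\bar G=U_1\Sigma U_2^T$, with singular values $s_i\le1$, and put $U=U_1U_2^T$. Then
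$$\|FU-\bar G\|_F^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\|(I-FF^T)\bar G\|_F^2=O(\eta).$$
Row $v$ of $\bar G$ is the coordinate vector $e_{\sigma_v}$ multiplied by at least $c/\sqrt n$. The rows of $F$ in $G_1$ are nonzero by the Perron–Frobenius theorem. Using $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$, the normalized rows $\hat F_v$ satisfy
$$\sum_{v\in G_1}\|\hat F_vU-e_{\sigma_v}\|^2=O(\eta n).$$
The optimal $k$-means cost is thus $O(\eta n)$. Hence the center $c_v$ assigned to $v$ satisfies $\sum_v\|c_vU-e_{\sigma_v}\|^2=O(\eta n)$.

It follows that all but $O(\eta n)$ nodes lie in $G_1$ and have $\|c_vU-e_{\sigma_v}\|<1/\sqrt2$. Among these nodes, every label occurs, and different labels have different centers. There are only $k$ centers, so these nodes are classified correctly.

(ii) By Lemma 5, $\lambda_i\ge\rho-\eta$ for all $i\le n^{1-\varepsilon}$. Write $z_a/\sqrt n=y+y'$, where $y=\bar G\bar G^Tz_a/\sqrt n$. Both parts have entries $O(n^{-1/2})$, and $\bar Ly'=0$. The vector $\bar G^Tz_a/\sqrt n$ converges in probability to a multiple of $e_a-\mathbf 1/k$, so $\|\bar Ly-\beta\theta y\|\to0$. By (6),
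$$\|Ly-\beta\theta y\|+\|Ly'\|=O(\sqrt\eta).$$
The projections of $y$ and $y'$ onto the first $n^{1-\varepsilon}$ eigenvectors therefore have norm $O(\sqrt\eta)/(\rho-\eta-\beta\theta)$. Thus $\mathrm{ov}(n^{1-\varepsilon})=O(\eta)$. □

## 4. Finding an Appropriate Mean

Since $\theta<1$, part (i) of Theorem 2 can apply only if $\beta>\rho$. We now determine the rules for which this is possible.

### 4.1. The Critical Exponent

For $m=m_p$, put $p^*=\delta/(1+\delta)$ and
$$\Lambda=\begin{cases}1,&p\le0,\\ p^p(1-p)^{1-p}\delta^{-p},&0<p<p^*,\\ 1/(1+\delta),&p\ge p^*.\end{cases}$$

**Theorem 3.** *We have $\sup_G\|L(G)\|=\sup_\nu\beta=\Lambda$, and laws with at most two atoms suffice in the second supremum. Moreover, $\rho=\Lambda$ if $p\ge p^*$, while $\rho<\Lambda$ if $p<p^*$.*

**Proof.** *Upper bound.* The case $p\le0$ is $\|L(G)\|\le1$. For $p>0$, put
$$q=\min\{p,p^*\},\qquad M_v=\frac{m_q(\mu_v)}{d_v},\qquad\Phi(M)=\frac{M^q}{1+\delta M}.$$
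The function $\Phi$ tends to zero at $0$ and at $\infty$. Its unique maximizer is $M_0=q/((1-q)\delta)$, and $\Phi(M_0)=\Lambda$. With $x_v=d_v^q$,
$$\frac{(Wx)_v}{x_v}=d_vM_v^q\le\Lambda d_v(1+\delta M_v)\le\Lambda\Delta_v.\tag{7}$$
By (1), $\|L(G)\|\le\Lambda$ for every graph, finite or infinite.

*Sharpness.* Applying (6) to the top eigenvector of $\bar L$ shows that $\beta\le\sup_G\|L(G)\|$. The value $\beta$ is unchanged when $\nu^*$ is rescaled. After rescaling so that $\int t^{-1}d\nu^*=1$, any law with compact support in $(0,\infty)$ is an admissible $\nu^*$.

For $p\ge p^*$, a point mass gives $\beta=\Lambda$. For $p<p^*$, give mass $w$ to $1$ and mass $1-w$ to $s$, and let $s\to0$. If $p>0$, choose $w=M_0^p<1$. Then $m_p\to M_0$ and $\beta\to\Phi(M_0)=\Lambda$. If $p\le0$, then $m_p\le s^{1-w}\to0$, so $\liminf\beta\ge w$, and $w$ can be arbitrarily close to one.

*Trees.* For $p\ge p^*$, we have $1/(1+\delta)\le\rho\le\Lambda=1/(1+\delta)$. For the other cases, (2) with $h_v=1/\varepsilon$ gives, on every infinite tree,
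$$W\preceq\varepsilon D+(\varepsilon^{-1}-\varepsilon)I.\tag{8}$$
Since $\pi_v\ge\delta$, the choice $\varepsilon=(1+\delta)^{-1/2}$ yields $\rho\le(1+\delta)^{-1/2}<1$. This settles $p\le0$.

Finally, let $0<p<p^*$, so that $q=p$ and $M_0<1$. Choose $\varepsilon\in(0,1)$ and an open interval $J\ni M_0$ such that $2\varepsilon\le M^p\le1-\varepsilon$ on $J$. Let $s>0$ be small enough that $\eta=2s/\varepsilon^2\le1/2$. Apply (1) with $x_v=d_v^p-\eta$, and combine the result with (8) using weights $1-s$ and $s$. This gives $W\preceq\mathrm{diag}(d_vb_v)$, where
$$b_v=(1-s)\Big(M_v^p-\frac{\eta(1-M_v^p)}{d_v^p-\eta}\Big)+s\Big(\varepsilon+\frac1{\varepsilon d_v}\Big).$$

If $M_v\in J$, the subtracted fraction is at least $\eta\varepsilon/d_v=2s/(\varepsilon d_v)$. Hence $b_v\le(1-s)M_v^p+s\varepsilon\le(1-s/2)M_v^p$, and
$$d_vb_v/\Delta_v\le(1-s/2)\Lambda .$$
If $M_v\notin J$, we use $b_v\le(1+2\eta)M_v^p+2s/\varepsilon$ to get
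$$d_vb_v/\Delta_v\le(1+2\eta)\sup_{M\notin J}\Phi(M)+2s/\varepsilon .$$
For small $s$, both bounds are less than $\Lambda$. Neither depends on the tree, so $\rho<\Lambda$. □

**Theorem 4** (Critical exponent). *Consider the rule $\pi_v=\delta\,m_p(\mu_v)$.*

*(i) If $p<\delta/(1+\delta)$, then $\inf_\nu\theta_c=\rho/\Lambda<1$. In particular, there are a two-valued weight law and $\theta<1$ for which the error rate of Algorithm 1 is arbitrarily small at sufficiently large constant $d$.*

*(ii) If $p\ge\delta/(1+\delta)$, then $\theta_c\ge1$ for every $\nu$. Moreover, for every $\theta<1$, every constant $d$ with $d\int t^2d\nu>1$, and every $r=o(n)$, we have $\mathrm{ov}(r)\to0$ in probability.*

**Proof.** Everything except the last assertion follows from Theorems 2 and 3. Let $p\ge p^*$, and write $A(H)=L(H)/\rho$ for a graph $H$. By Theorem 3, $\|A(H)\|\le1$.

We first show that $A(T)^{2j}\to0$ entrywise on every infinite tree $T$. Let $x_v=d_v^{p^*}$, let $g$ be finitely supported, and put $f=\Delta^{-1/2}g$. By (1) and (7), every edge $uv$ satisfies
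$$\rho\,\langle g,(I-A(T))g\rangle\ge x_ux_v(f_u/x_u-f_v/x_v)^2 .$$
By continuity, this holds for all $g\in\ell^2(T)$. If $A(T)g=\pm g$, the left side vanishes at $|g|$. Then $|g|$ is a multiple of $\Delta^{1/2}x$, whose entries are all at least one. Since $T$ is infinite, $g=0$. The claim now follows from the spectral theorem.

Fix $z=z_a$ and $j\ge1$, and put $\xi_v=z_v\,(A(G)^{2j}z)_v$. The sum of $\xi_v$ over each component is nonnegative and at most the size of that component. Hence, for every $K$,
$$z^T(L/\rho)^{2j}z\le K+\sum_v\xi_v\,1\{\text{the component of }v\text{ has at least }K\text{ nodes}\}.$$
Each summand depends on a ball of fixed radius. Also $\sum_v\xi_v^2\le n$, so exchangeability gives $\mathbb E\xi_v^2\le1$. We may therefore pass to the limit in expectation using Lemma 2(ii).

Given the unlabeled tree $\mathcal T$, the expectation of $z_oz_v$ is $\frac{k-1}{k^2}\theta^{|v|}$, where $|v|$ is the distance to the root. Letting $n\to\infty$ and then $K\to\infty$, we obtain
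$$\kappa_j:=\limsup_n\frac1n\mathbb E\,z^T(L/\rho)^{2j}z\le\mathbb E\Big[1\{|\mathcal T|=\infty\}\sum_vA(\mathcal T)^{2j}_{ov}\,\theta^{|v|}\Big].$$
Here the sum is integrable: passing to the limit in $\mathbf 1^TA(G)^{2j}\mathbf 1\le n$ in the same way gives $\mathbb E\sum_vA(\mathcal T)^{2j}_{ov}\le1$. For every $s$, it follows that
$$\kappa_j\le\theta^s+\mathbb E\Big[1\{|\mathcal T|=\infty\}\sum_{|v|<s}A(\mathcal T)^{2j}_{ov}\Big].$$
The last sum is bounded by the size of a ball, which is integrable. By the first step and dominated convergence, its contribution vanishes as $j\to\infty$. Since $s$ is arbitrary, $\kappa_j\to0$.

For fixed $j$ and $r=o(n)$, Lemma 5 gives $(\lambda_i/\rho)^{2j}\ge1/2$ for all $i\le r$ whp. On this event,
$$\sum_{i\le r}\langle f_i,z\rangle^2\le2z^T(L/\rho)^{2j}z .$$
Apply Markov's inequality, let $n\to\infty$ and then $j\to\infty$, and sum over $a$. □

### 4.2. The Minimum and the Midrange

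**Theorem 5.** *For the minimum with multiplier $\delta$,*
$$\rho=\sqrt{\frac{2(1+\delta)}{(2+\delta)(1+2\delta)}} .$$
*In particular, RSC-min has $\rho=2/3$. RSC-mid has $1/2\le\rho\le2/\sqrt{15}<0.517$.*

**Proof.** Let $\lambda$ be the displayed square root, and put $b=1/(1+2\delta)$. Then $\lambda^2(2+\delta)=1+b$ and $\lambda^2\ge b$. In (2), take $h_v=\lambda/b$ for leaves and $h_v=1/\lambda$ otherwise, so that $1/h_v\le\lambda$ always. We check that each diagonal entry in (2) is at most $\lambda\Delta_v$.

- For a leaf, the entry is $\lambda/b$, and $\Delta_v\ge1+2\delta=1/b$.
- For a non-leaf with no leaf neighbor, $\Delta_v\ge d_v+2\delta$. The entry is at most $1/\lambda+(d_v-1)\lambda\le\lambda(d_v+2\delta)$.
- If $v$ has a leaf neighbor, that neighbor is a child, and $\Delta_v=d_v+\delta$. The entry is at most $(1+b)/\lambda+(d_v-2)\lambda=\lambda(d_v+\delta)$.

Hence $\rho\le\lambda$.

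For the lower bound, attach to one center a leaf, an infinite ray, and $j$ paths of length two. Let $f$ equal $1$ at the center, $\lambda$ at the middle nodes of the $j$ paths, $b$ at their ends, and zero elsewhere. At these three kinds of nodes, $\Delta_v$ equals $j+2+\delta$, $2+\delta$ and $1/b$. Thus
$$\frac{f^TWf}{f^T\Delta f}=\frac{2j\lambda(1+b)}{2j(1+b)+2+\delta}\to\lambda\qquad(j\to\infty).$$

For RSC-mid, let $\lambda=2/\sqrt{15}$, and let $d'_v$ be the degree of the parent of $v$. Take $h_v=\lambda(d_v'+1)$ for leaves and $h_v=\lambda(d'_v+2)/2$ otherwise. For a leaf, $h_v=\lambda\Delta_v$. For a non-leaf of degree $t$ whose smallest child degree is $s$, we have $2\Delta_v\ge2t+d_v'+s$. After multiplying by $2/\lambda$, it suffices to check that
$$\frac{15(t-1)}{t+2}\le2t\quad(s\ge2),\qquad 1+\frac{15(t-2)}{t+2}+\frac{15}{2t+2}\le2t\quad(s=1).$$
The first inequality has slack $(2t-5)(t-3)/(t+2)$, which is nonnegative for integers $t\ge2$. This slack exceeds one for $t\ge5$, which gives the second inequality in that range. For $t=2,3,4$, the left side of the second inequality is $3.5$, $5.875$ and $7.5$. Thus $\rho\le\lambda$, and the infinite path gives $\rho\ge1/2$. □

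### 4.3. Comparison of the Four Methods

For RSC-mid, $\tau$ is at least half the largest weight, so $\beta\le2/3$. The two-point laws in the proof of Theorem 3, with $w\to1$, approach this value. Table 1 collects the results.

**Table 1.** The four methods of [9].

| Method | $\rho$ | $\sup_\nu\beta$ | $\inf_\nu\theta_c$ |
|---|---|---|---|
| RSC-min | $2/3$ | $1$ | $2/3$ |
| RSC-mid | between $0.5$ and $0.517$ | $2/3$ | between $0.75$ and $0.775$ |
| RSC-mean | $1/2$ | $1/2$ | $1$ |
| RSC-max | $1/2$ | $1/2$ | $1$ |

**Equal weights.** Here $\beta=1/(1+\delta)\le\rho$, so every rule has $\theta_c\ge1$. Degree heterogeneity is therefore necessary for any of these corrections to pass its threshold.

**Power-law weights.** Let $\nu$ have density proportional to $t^{-\gamma}$ on $[a,Ka]$, where $\gamma>2$ and $a$ makes the mean one. For RSC-min, substituting $u=a/t$ in (3) gives
$$\lim_{K\to\infty}\beta=(\gamma-2)\int_0^1\frac{u^{\gamma-3}}{1+u}\,du .$$
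Its threshold tends to $8/(3\pi)\approx0.849$ for $\gamma=5/2$, and to $2/(3\ln2)\approx0.962$ for $\gamma=3$. For RSC-mid, $\tau\ge Ka/2$, so $\beta\to0$. Thus, for large $K$, only RSC-min can have $\theta_c<1$. This matches the pattern reported for political blogs in [9], although an asymptotic theorem does not prove anything about that particular network.

## 5. Conclusions

In a sparse blockmodel, a neighbor-degree correction leaves an error whose norm tends to the tree constant $\rho$. At large degrees, the communities appear in the leading eigenvectors when their eigenvalue $\beta\theta$ exceeds $\rho$, and disappear when it is smaller. For power means with $p\ge\delta/(1+\delta)$, long paths already approach the largest spectral radius of any graph, so the community eigenvalue never exceeds $\rho$. Below this exponent, heterogeneous graphs can exceed all trees, and recovery becomes possible. For RSC-min, the threshold is exactly $2/(3\beta)$.

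## 6. Discussion

The positive results concern the full algorithm. The negative results concern its eigenvectors: no linear combination of the leading ones is appreciably correlated with the labels. We have not proved that row normalization cannot extract information from their very small entries.

The threshold formula holds for every rule considered, but we have not evaluated $\rho$ exactly for RSC-mid or for $-\infty<p<p^*$. The boundary case $\theta=\theta_c$ is also open. Finally, Lemma 5 uses $d=o(\log n)$. When $d$ is a constant multiple of $\log n$, large dangling trees no longer occur, and we expect the threshold to depend on that constant.
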